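\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rms}{\operatorname{rms}}
\newcommand{\Ent}{\operatorname{Ent}}
\allowdisplaybreaks

\begin{document}
\title{The Optimal Privacy-Utility Trade-off of Linear Regression on Random Data under Entrywise MI-DP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model fitted to private data reveals something about every entry of that data. Showkatbakhsh, Karakus and Diggavi measured this leakage by mutual-information differential privacy (MI-DP), and bounded the relative error of least squares under additive noise and random projections. We find the best error attainable by any mechanism on the design used in their experiments, an $n\times d$ matrix with independent uniform entries. Privacy is required on every database. For $\sqrt d\ll n-d\ll d$, the optimal relative error $\eta$ satisfies
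\[
\eta(\eta-1)=(6+o(1))\,D(\epsilon)\,\frac{d\ln(n-d)}{(n-d)^2},
\]
where $D(\epsilon)$ is the least noise power that holds the capacity of a peak-limited scalar channel to $\epsilon$ bits. For all $d<n=O(d)$ we determine the optimal excess error up to a constant factor. In particular, $\eta$ can tend to one if and only if $n-d\gg\sqrt{d\ln d}$. The optimal scheme protects the private features by adding noise to the public responses. The converse shows that an accurate model must have many large coefficients in prescribed positions, and turns these into a scalar channel for the adversary.
\end{abstract}

\section{Introduction}

An analysis of a private learning scheme gives one achievable pair of privacy and utility. To judge the scheme, one also needs to know which pairs are impossible. In this paper we answer this question for the formulation of linear regression in \cite{SKD}. There, each entry of a bounded data matrix $X$ is protected in the sense of MI-DP \cite{CuffYu}, and the response vector $y$ is not protected. Utility is the ratio of the achieved least-squares objective to its minimum.

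This formulation asks only that the number of samples $n$ exceed the number of features $d$. The random experiments of \cite{SKD} use independent uniform entries, with $n/d$ between $1.25$ and $25$. When $n=O(d)$, the bounds on the relative error in \cite{SKD} stay away from one. We show that this loss is avoidable, even when $n/d\to1$.

The following picture explains the answer. An adversary sees a model $\hat\theta$ and knows all of row $i$ except $X_{ij}$. Since the model nearly fits that row, the adversary observes $X_{ij}\hat\theta_j$ up to the fitting error. Each entry is thus the input of a scalar channel with gain $\hat\theta_j$, and the largest gains dictate how much error every row must carry. The work lies in showing that a mechanism can neither flatten nor hide these gains, and that it need leak nothing else.

We make three contributions. First, we give a scheme whose objective value matches that of ridge regression with a penalty logarithmic in the dimension (Theorem~\ref{thm:ach}). Second, we prove a converse for all mechanisms (Theorem~\ref{thm:conv}). It matches the scheme up to a constant factor for all $d<n=O(d)$. For $\sqrt d\ll n-d\ll d$ it matches the leading constant, at every fixed $\epsilon$. Third, we quantify the gap to the schemes of \cite{SKD} (Proposition~\ref{prop:old}). For nearly square data their excess objective is at least of order $d$, while the optimum has order $\min\{\sqrt{d\ln d},\,d\ln d/(n-d)\}$.

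\noindent\textbf{Related work.} The closest work is \cite{SKD}, which contains no converse. Its privacy measure was later adopted in coded federated learning \cite{Prakash}, and per-attribute privacy is studied more broadly in \cite{Ghazi}. The privacy of Gaussian projections goes back to \cite{Blocki,Sheffet}, and was recently sharpened in \cite{Lev25,Lev26}. Those regression methods, the estimators of \cite{Wang,Brown}, and the rates of \cite{Cai,Bombari} concern the protection of whole rows. Lower bounds for that stronger requirement do not apply here, and the empirical risk bounds of \cite{Wang,Lev26} do not improve on the zero vector in our regime. We know of no earlier result that identifies the optimal error, or the sample threshold, for entrywise privacy on a random design.

Several ingredients have precedents. Our scheme uses Gaussian noise shaped by the inverse Hessian, as in posterior sampling and \cite{Wang,Brown}, and a randomized test in the style of \cite{DworkLei}. Its analysis uses the cone argument of compressed sensing \cite{CRT}. Reconstruction attacks on regression outputs appear in \cite{KRS}. Problems of optimal scalar noise related to $D(\epsilon)$ appear in \cite{SV,Cactus}. Nguyen and Vu \cite{NguyenVu} showed that the null vector of a random $(n-1)\times n$ matrix looks Gaussian. Backhausz and Szegedy \cite{BS} proved Gaussianity for all almost-eigenvectors of random regular graphs. Our Lemma~\ref{lem:reg} is a statement of the latter kind for near-solutions of least squares, valid far into the tails.

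\noindent\textbf{Paper organization.} Section II sets up the problem, Section III states the results, and Section IV proves them. The appendices prove the supporting estimates.

\section{Formulation and Background}

For $X\in[-1,1]^{n\times d}$ and $y\in\R^n$, let $g(\theta):=\|X\theta-y\|^2$, with minimizer $\theta^\star$. The \emph{excess} of a model is $\Ex(\theta):=g(\theta)-g(\theta^\star)$, and its relative error is $\eta=1+\Ex(\theta)/g(\theta^\star)$. A mechanism is a randomized map from $(X,y)$ to $\hat\theta\in\R^d$.

\begin{definition}[Entrywise MI-DP \cite{CuffYu,SKD}]
A mechanism is $\epsilon$-MI-DP if $I(X_{ij};\hat\theta\mid X^{-(i,j)})\le\epsilon$ bits for every fixed $y$, every $(i,j)$, and every distribution of $X$ on $[-1,1]^{n\times d}$. Here $X^{-(i,j)}$ denotes the other entries.
\end{definition}

Equivalently, the channel $X_{ij}\mapsto\hat\theta$ has capacity at most $\epsilon$ for every value of $(X^{-(i,j)},y)$. By data processing, a converse for such mechanisms also covers the release of a transformed dataset followed by any training procedure.

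\begin{definition}
For a real random variable $W$, let $\mathsf C(W):=\sup I(T;T+W)$, over all $T\in[-1,1]$ independent of $W$. Let
\[
D(\epsilon):=\inf\{\E W^2:\ \mathsf C(W)\le\epsilon\}.
\]
\end{definition}

\begin{lemma}[Appendix A]\label{lem:D}
Let $\sigma_{AN}^2:=1/(2^{2\epsilon}-1)$. Then $\frac{2}{\pi e}\sigma_{AN}^2\le D(\epsilon)\le\sigma_{AN}^2$. For every $\delta>0$ there is a bounded, centered $W$ with $\mathsf C(W)<\epsilon$ and $\E W^2\le(1+\delta)D(\epsilon)$.
\end{lemma}

\noindent\textbf{Data model.} Randomness of the data is used only to measure utility. The entries of $X$ are independent and uniform on $[-1,1]$, as in \cite[Section V-A]{SKD}. That paper does not specify the responses, and we take
\[
y=X\phi+\xi,\qquad \xi\sim\mathcal N(0,I_n),\qquad \|\phi\|_\infty\le C_0/\sqrt d,
\]
with $\phi$ deterministic and $\xi$ independent of $X$. Put $m:=n-d$ and assume $1\le m\le C_0d$. We let $d\to\infty$ with $\epsilon$ and $C_0$ fixed. If $P$ is the projection onto the column space of $X$, then $g(\theta^\star)=\|(I-P)\xi\|^2$ has the $\chi^2_m$ law, and $\Ex(\theta)=\|P(X\theta-y)\|^2$.

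We use two published results. The abbreviation w.h.p.\ means with probability tending to one.

\begin{proposition}[Hanson--Wright \cite{RV13}]\label{prop:HW}
Let $v$ have independent centered coordinates of bounded sub-Gaussian norm, and let $0\preceq U\preceq I$. With probability at least $1-2e^{-x}$, we have $|v^TUv-\E v^TUv|\le C(\sqrt{x\tr U}+x)$.
\end{proposition}

\begin{proposition}[Theorem 1.1 and Proposition 2.3 in \cite{RV09}]\label{prop:RV}
W.h.p.\ $\|X\|\le C\sqrt n$. If $m\to\infty$, then w.h.p.\ $\sigma_{\min}(X)\ge cm/\sqrt n$.
\end{proposition}

\noindent\textbf{Notation.} Let $\ell:=\ln\max\{d,m^2\}$ and $K_0:=de^{-\ell/2}\le\sqrt d$. For a constant $A>0$ define
\begin{equation}\label{eq:par}
\nu:=A\ell,\qquad q:=\frac{m+\sqrt{m^2+12d\nu}}2,\qquad E:=q-m=\frac{3d\nu}{q},\qquad \tau^2:=\frac3{2q-m}.
\end{equation}
We write $E_\epsilon$ for the value of $E$ at $A=D(\epsilon)$. For large $d$, these definitions give
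\begin{equation}\label{eq:sizes}
q\ge\sqrt d,\qquad \tau^2\asymp 1/q,\qquad E/2\le\nu d\tau^2\le E,\qquad \ell\lesssim E,\qquad K_0\lesssim E\lesssim K_0\ell .
\end{equation}
If $m=o(d)$, then $q=o(n)$ and $\ell=o(E)$. Next, let
\[
H:=X^TX+\nu I,\qquad Q:=I-XH^{-1}X^T,\qquad \zeta:=H^{-1}X^T\xi,\qquad w:=Q\xi=\xi-X\zeta .
\]
Thus $\zeta$ is the ridge fit to $\xi$, and $w$ is its residual. We have $X^Tw=\nu\zeta$, $0\preceq Q\preceq I$ and $X^TQX\preceq\nu I$. With $\|u\|_H^2:=u^THu$, set
\[
F(X):=\min_{\|u\|_\infty=1}\|u\|_H=\Big(\max_j (H^{-1})_{jj}\Big)^{-1/2}.
\]
The rows of $X$ are $x_i^T$, and they satisfy $\|x_i\|_{H^{-1}}\le1$. The columns are $X_j$, and $Q_S$ is the matrix $Q$ computed without the columns in $S$. Finally, $\rms(u):=\|u\|/\sqrt d$, $\bar\Phi$ is the standard normal tail, and $h_2$ is the binary entropy.

\section{Privacy-Utility Trade-off}

\subsection{Noise on the Responses}

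Fix $\delta\in(0,1)$, take $A=D(\epsilon)$, and set
\[
b:=(1+3\delta)\tau\sqrt\ell,\qquad M:=C_1\big(1+\sqrt{q\ell/n}\big),\qquad \psi(x):=\min\{1,(2-x)_+\},
\]
where $C_1\geq1$ is a large constant. Given a bounded centered noise $W$ and a scale $s>0$, the mechanism has three steps.
\begin{enumerate}
\item Form $z:=y+b\mathbf W$, where $\mathbf W$ consists of $n$ independent copies $W_i$ of $W$. The vector $z$ is kept secret.
\item Compute the minimizer $\bar\theta$ of $\|X\theta-z\|^2+\nu\|\theta\|^2$ over $\|\theta\|_\infty\le b$, and its residual $\bar w:=z-X\bar\theta$.
\item With probability $p:=\psi\big(\sqrt q/(2F(X))\big)\,\psi\big(\|\bar w\|_\infty/M\big)$, release $\hat\theta\sim\mathcal N(\bar\theta,s^2H^{-1})$. Otherwise release $0$.
\end{enumerate}
The mechanism does not use $\phi$. Unlike the schemes of \cite{SKD}, it requires the data holder to solve a quadratic program.

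\begin{theorem}[Achievability]\label{thm:ach}
For all large $d$, one can choose $W$ and $s$ so that the mechanism is $\epsilon$-MI-DP and, w.h.p., $\Ex(\hat\theta)=O(E_\epsilon)$. If $m=o(d)$, one can choose them so that it is $\epsilon$-MI-DP and, w.h.p.,
\[
\Ex(\hat\theta)\le(1+C_\epsilon\delta)E_\epsilon ,
\]
where $C_\epsilon$ depends only on $\epsilon$.
\end{theorem}

\subsection{Converse}

\begin{theorem}[Converse]\label{thm:conv}
Consider any sequence of $\epsilon$-MI-DP mechanisms, which may depend on $\phi$.
\begin{enumerate}
\item[(a)] For every $p>0$ there is $c=c(p,\epsilon,C_0)>0$ such that $\limsup\Pr\big(\Ex(\hat\theta)\le cE_\epsilon\big)\le p$.
\item[(b)] If $m/\sqrt d\to\infty$ and $m=o(d)$, then $\limsup\Pr\big(\Ex(\hat\theta)\le(1-\delta)E_\epsilon\big)<1$ for every $\delta\in(0,1)$.
\end{enumerate}
\end{theorem}

Since $g(\theta^\star)$ has the $\chi^2_m$ law, the two theorems give the following.

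\begin{corollary}
For $\sqrt d\ll m\ll d$, the best relative error attainable w.h.p.\ satisfies
\[
\eta-1=\frac{1+o(1)}2\left(\sqrt{1+\frac{24D(\epsilon)\,d\ln m}{m^2}}-1\right).
\]
In particular, if $m/\sqrt{d\ln d}\to x\in(0,\infty)$, then it tends to $\frac12+\frac12\sqrt{1+12D(\epsilon)/x^2}$.
\end{corollary}

\begin{corollary}
Relative error $1+o(1)$ is attainable w.h.p.\ if and only if $(n-d)/\sqrt{d\ln d}\to\infty$. If $n/d$ tends to a constant greater than one, the optimal relative error is $1+\Theta(\ln n/n)$.
\end{corollary}

The additive noise scheme of \cite{SKD} runs least squares on $(X+\sigma_{AN}N,\,y)$. The projection scheme runs it on $(SX+\sigma N,\,Sy)$, where $S$ has $n'$ rows. The matrices $S$ and $N$ are standard Gaussian.

\begin{proposition}[Appendix D]\label{prop:old}
Let $\phi=0$. For any $d\le n'<n$ and any $\sigma=\sigma(X)\ge0$, the projection scheme has excess $\Omega(d)$ with probability bounded away from zero. If $m=o(d)$, so does the additive noise scheme.
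\end{proposition}

\begin{remark}
The probability in Theorem~\ref{thm:conv}(b) need not tend to zero. One may run an $(\epsilon/p)$-MI-DP mechanism with a small probability $p$ and release $0$ otherwise. We do not determine the leading constant for $m=O(\sqrt d)$ or for $m\asymp d$, and we have no closed form for $D(\epsilon)$. As in \cite{SKD}, the guarantees concern the training objective.
\end{remark}

\section{Proofs}

Both theorems use the next two lemmas. Implicit constants may depend on the fixed parameters.

\begin{lemma}[Appendix B]\label{lem:rmt}
For every fixed $A>0$, the following hold w.h.p.
\begin{enumerate}
\item[(a)] Uniformly over $1\le|S|\le k:=\lfloor q/\ell^2\rfloor$, all eigenvalues of $(H^{-1})_{SS}$ are $(3+o(1))/q$. Also $F(X)^2\sim q/3$, $\tr Q\sim q$ and $\nu\tr H^{-1}\sim E$.
\item[(b)] We have $\Psi:=\|Pw\|^2+\nu\|\zeta\|^2\sim E$, $\rms(\zeta)\sim\tau$, $\|w\|^2\sim q^2\tau^2/3$ and $\|\zeta\|_\infty=O(\tau\sqrt\ell)$.
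\item[(c)] We have $\max_iQ_{ii}=O(q/n)$ and $\max_{i,j}|(XH^{-1})_{ij}|=O(\sqrt{\ell/(qn)})$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Stability]\label{lem:stab}
Let $\bar\theta$ minimize $L(\theta)=\|X\theta-z\|^2+\nu\|\theta\|^2$ over a closed convex set, and let $\bar w=z-X\bar\theta$. Use primes for the same objects at $X'=X+he_ie_j^T$ and $z'=z+h'e_i$. With $\Delta:=|h\bar\theta_j-h'|+|h\bar w_i|/F(X')$,
\[
|F(X')-F(X)|\le|h|,\qquad \|\bar\theta'-\bar\theta\|_{H'}\le\Delta,\qquad \|\bar\theta'-\bar\theta\|_\infty\le\frac{\Delta}{F(X')},\qquad \|\bar w'-\bar w\|\le2\Delta .
\]
\end{lemma}
\begin{proof}
The first claim holds because $\|(X'-X)u\|\le|h|\,\|u\|_\infty$. Adding the two first-order optimality conditions gives
\[
\|\bar\theta'-\bar\theta\|_{H'}^2\le\big\langle\tfrac12\nabla(L'-L)(\bar\theta),\ \bar\theta-\bar\theta'\big\rangle .
\]
Here $\frac12\nabla(L'-L)(\bar\theta)=(h\bar\theta_j-h')x_i'-h\bar w_ie_j$, whose $H'^{-1}$-norm is at most $\Delta$. This proves the second claim. The third follows from the definition of $F$. The fourth follows from $\bar w'-\bar w=(h'-h\bar\theta_j)e_i-X'(\bar\theta'-\bar\theta)$.
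\end{proof}

\subsection{Theorem \ref{thm:ach}}

We first bound the leakage on an arbitrary database, and then the excess on a random one.

\begin{lemma}[Privacy]\label{lem:priv}
Let $s/b$ be fixed. Uniformly over $y$, $(i,j)$ and $X^{-(i,j)}$, the capacity of $X_{ij}\mapsto\hat\theta$ is at most $Cb^2/s^2+o(1)$, where $C$ does not depend on $s$. If $m=o(d)$, it is also at most $\mathsf C(W)+o(1)$.
\end{lemma}
\begin{proof}
Let $T=X_{ij}$ have any law. Reveal all coordinates of $\mathbf W$ other than $W_i$, which can only increase the leakage. The quantities $p,\bar\theta,\bar w,H$ are then functions of the value $(t,\omega)$ of $(T,W_i)$. Consider them on the rectangle $|t|\le1$, $|\omega|\le\|W\|_\infty+1$.

If $p$ vanishes on the rectangle, nothing leaks. Otherwise fix a point where $p>0$, and let $cb$ be the value of $\bar\theta_j$ there, so that $|c|\le1$. At this point $F>\sqrt q/4$ and $\|\bar w\|_\infty<2M$. Note that $M/\sqrt q=O(b)$ and $b=o(1)$. By Lemma~\ref{lem:stab}, $p$ varies by $o(1)$ over the rectangle, and throughout it
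\begin{equation}\label{eq:rect}
F\ge\sqrt q/5,\qquad \|\bar w\|_\infty\le3M,\qquad |\bar\theta_j-cb|=o(b).
\end{equation}

Let $\pi_{t,\omega}:=\mathcal N(\bar\theta,s^2H^{-1})$. The output is a function of a sample $Z\sim\pi_{T,W_i}$ and a coin $\chi$ of bias $p$. These are independent given $(T,W_i)$. Since $h_2$ is uniformly continuous,
\[
I(T;\chi\mid Z)\le\Ent(\chi)-\Ent(\chi\mid T,W_i)=o(1),
\]
where $\Ent$ denotes entropy. It remains to bound $I(T;Z)$.

For two points of the rectangle, the Frobenius norm of $H^{-1/2}(H'-H)H^{-1/2}$ is at most $2|h|/F+h^2/F^2=o(1)$. The formula for the divergence between Gaussians and Lemma~\ref{lem:stab} give, in nats,
\begin{equation}\label{eq:KL}
\mathrm{KL}(\pi_{t,\omega}\|\pi_{t',\omega'})\le\Delta^2/(2s^2)+o(1).
\end{equation}
If $\omega'=\omega$, then $\Delta=O(|t-t'|b)$. Mutual information is at most the largest divergence between two output laws. Hence $I(T;Z)\le I(T;Z\mid W_i)\le Cb^2/s^2+o(1)$, which is the first claim.

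Now let $m=o(d)$, so that $M/\sqrt q=o(b)$. Partition $[-1,1]$ into $k_1$ equal intervals, and let $[T]$ be the one containing $T$. The same argument gives
\[
I(T;Z\mid[T])\le Cb^2/(k_1s)^2+o(1).
\]
Next compare $(t,\omega)$ with $(0,\omega-ct)$. Here $h=-t$ and $h'=-cbt$, so \eqref{eq:rect} gives $\Delta=o(b)$. In other words, a change in the private entry looks like a shift of the response noise. By \eqref{eq:KL} and Pinsker's inequality, $Z$ can be coupled with $\tilde Z\sim\pi_{0,W_i-cT}$ so that they differ with probability $\alpha_1=o(1)$. Conditioning on whether they differ, we obtain
\[
I([T];Z)\le I([T];\tilde Z)+\alpha_1\log_2k_1+h_2(\alpha_1)\le I(T;W_i-cT)+o(1)\le\mathsf C(W)+o(1).
\]
Add the last two displays, and let $k_1\to\infty$ after $d\to\infty$.
\end{proof}

In general we take $W=0$ and $s=C_2b$ with $C_2$ large. For the sharp bound when $m=o(d)$, we take $W$ from Lemma~\ref{lem:D} and $s=\delta b$. By Lemma~\ref{lem:priv}, both choices are $\epsilon$-MI-DP for large $d$.

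For utility, we show that the box constraint and the test in step 3 cost almost nothing.

\begin{lemma}\label{lem:box}
Let $\theta^z:=H^{-1}X^Tz$. W.h.p., $\|\bar\theta-\theta^z\|_H^2=o(E)$ and $p=1$.
\end{lemma}
\begin{proof}
\emph{Few coordinates are large.} Let $z^{(j)}:=z-X_j\phi_j$, which is independent of $X_j$. Block inversion gives $XH^{-1}e_j=(H^{-1})_{jj}Q_jX_j$ and $(H^{-1})_{jj}=1/(\nu+X_j^TQ_jX_j)$. Therefore
\[
|\theta^z_j|\le|\phi_j|+(H^{-1})_{jj}\,|X_j^TQ_jz^{(j)}|.
\]
We have $Q_j\xi=w+\zeta_jQ_jX_j$ and $\|Q_j(X\phi-X_j\phi_j)\|\le\sqrt\nu\|\phi\|$. By Lemma~\ref{lem:rmt} and Proposition~\ref{prop:HW}, both $\|Q_jX_j\|^2$ and $\|Q_j\mathbf W\|^2$ are $O(q)$ for all $j$. Hence $\|Q_jz^{(j)}\|\le\|w\|+O(\sqrt\ell)$. With $b_0:=\tau\sqrt\ell$, it follows that
\[
|\theta_j^z|\le(1+o(1))\tau|Y_j|+o(b_0),\qquad Y_j:=\sqrt3\,X_j^TQ_jz^{(j)}/\|Q_jz^{(j)}\| .
\]
Since $\E e^{tX_{ij}}\le e^{t^2/6}$, we have $\Pr(|Y_j|>x)\le2e^{-x^2/2}$. The expected number of $j$ with $|Y_j|>(1+\delta)\sqrt\ell$ is thus at most $2K_0d^{-\delta}$. So w.h.p.\ $\|\theta^z\|_\infty\le3b_0$, and the set $J_0:=\{j:|\theta^z_j|>(1+2\delta)b_0\}$ has size at most $k_0:=K_0d^{-\delta/2}$. Note that $k_0=o(k)$.

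\emph{The constraint is cheap.} Let $\Lambda:=H(\theta^z-\bar\theta)$. Optimality on the box gives $\Lambda_j\bar\theta_j=b|\Lambda_j|$, so
\begin{equation}\label{eq:cone}
\|\Lambda\|_{H^{-1}}^2=\Lambda^T(\theta^z-\bar\theta)\le2b_0\|\Lambda_{J_0}\|_1-\delta b_0\|\Lambda_{J_0^c}\|_1 .
\end{equation}
In particular $\|\Lambda\|_1\le(3/\delta)\|\Lambda_{J_0}\|_1\le(3/\delta)\sqrt{k_0}\|\Lambda_{J_0}\|$. Sort the coordinates by decreasing $|\Lambda_j|$, and cut them into blocks $S_0,S_1,\dots$ of size $k$. Then $\|\Lambda_{S_0}\|\ge\|\Lambda_{J_0}\|$ and $\sum_{l\ge1}\|\Lambda_{S_l}\|\le\|\Lambda\|_1/\sqrt k$. Lemma~\ref{lem:rmt}(a) and the triangle inequality give
\[
\sqrt q\,\|\Lambda\|_{H^{-1}}\ge\|\Lambda_{S_0}\|-2\|\Lambda\|_1/\sqrt k\ge\delta\|\Lambda\|_1/(4\sqrt{k_0}).
\]
Together with \eqref{eq:cone}, this gives $\|\Lambda\|_1=O(qk_0b_0)$. Hence $\|\bar\theta-\theta^z\|_H^2=\|\Lambda\|^2_{H^{-1}}=O(k_0\ell)=o(E)$.

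\emph{The test passes.} Write
\[
\bar w=Q(\xi+b\mathbf W)+QX\phi+XH^{-1}\Lambda .
\]
The $i$-th coordinate of the first term is $O(\sqrt{Q_{ii}\ell})$ for all $i$, by a sub-Gaussian tail bound. That of the second is at most $\sqrt{Q_{ii}\nu}\|\phi\|$. By Lemma~\ref{lem:rmt}(c), both are $O(\sqrt{q\ell/n})$, and that of the third is $O(\ell k_0/\sqrt n)=o(1)$. So $\|\bar w\|_\infty\le M$ if $C_1$ is large. Also $\sqrt q/(2F)\to\sqrt3/2<1$. Hence $p=1$.
\end{proof}

To finish, write
\[
y-X\hat\theta=\big[w-b(I-Q)\mathbf W\big]+QX\phi+X(\theta^z-\bar\theta)+X(\bar\theta-\hat\theta).
\]
W.h.p.\ the last three terms have squared norms $O(\ell)$, $o(E)$, and at most $(1+o(1))s^2d$. If $W=0$ and $s=C_2b$, then \eqref{eq:sizes} and $\|Pw\|^2\le\Psi$ give $\Ex(\hat\theta)=O(E)$.

Let $m=o(d)$ and $s=\delta b$. The last three terms then have total norm $O(\delta\sqrt E)$. Given $(X,\xi)$, the inner product of $Pw$ with $b(I-Q)\mathbf W$ is centered with variance $O(b^2E)$, so it is $o(E)$ w.h.p. Therefore
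\[
\|P[w-b(I-Q)\mathbf W]\|^2\le\|Pw\|^2+b^2\|\mathbf W\|^2+o(E)=E-\nu d\tau^2+nb^2\,\E W^2+o(E).
\]
Since $n\sim d$ and $\nu=D(\epsilon)\ell$, we have $nb^2\E W^2\le(1+O(\delta))\nu d\tau^2$. This proves Theorem~\ref{thm:ach}. \hfill$\square$

\subsection{Theorem \ref{thm:conv}}

We first show that an accurate model has large coefficients, and then use them to attack one entry. The constants $A>0$, $\delta\in(0,1)$ and $\alpha\in(0,1/10]$ are chosen at the end. Define $K$, $\lambda$ and $\beta$ by
\[
K:=\lceil K_0d^\alpha\rceil,\qquad d\,\bar\Phi(\lambda)=K,\qquad \beta:=\lambda\tau .
\]
Then $(1-2\alpha-o(1))\ell\le\lambda^2\le\ell$ and $\|\phi\|_\infty=o(\beta)$. For fixed real $x$, we have $d\,\bar\Phi(\lambda+x/\lambda)\sim e^{-x}K$.

Call a nonzero $v\in\R^d$ \emph{$\kappa$-regular} if, for every real $x$,
\[
\big|\,\#\{j:v_j>x\rms(v)\}-d\,\bar\Phi(x)\,\big|\le\kappa\max\{K,\ d\,\bar\Phi(x)\}.
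\]

\begin{lemma}[Appendix C]\label{lem:reg}
W.h.p., every $v$ with $\|v-\zeta\|_H^2\le E\ell^3$ and $\|v\|\ge\|\zeta\|/2$ is $o(1)$-regular.
\end{lemma}

Let $J$ be the set of indices of the $K$ largest entries of $\zeta$. Applying the lemma to $\zeta$ gives, for fixed $x$,
\begin{equation}\label{eq:J}
\#\{j:\zeta_j>(\lambda+x/\lambda)\rms(\zeta)\}\sim e^{-x}K,\qquad \min_{j\in J}\zeta_j\ge(\lambda-1/\lambda)\rms(\zeta).
\end{equation}

For the output $\hat\theta$ of the mechanism, put
\[
\vartheta:=\hat\theta-\phi,\qquad u:=\vartheta-\zeta,\qquad r:=Xu,\qquad a:=\frac{\langle\vartheta,\zeta\rangle}{\|\zeta\|^2},\qquad \rho:=\frac{\|u\|}{\|\zeta\|}.
\]
Note that $|a-1|\le\rho$. Let $\mathcal S$ be the event that $\Ex(\hat\theta)\le(1-\delta)E$ and that the conclusions of Proposition~\ref{prop:RV} and Lemmas~\ref{lem:rmt} and \ref{lem:reg} hold. Since $X\hat\theta-y=r-w$ and $X^Tw=\nu\zeta$,
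\[
\Ex(\hat\theta)=\|r-Pw\|^2=\Psi+\|r\|^2-(2a-1)\nu\|\zeta\|^2 .
\]
Recall that $\nu\|\zeta\|^2\le\Psi\sim E$. On $\mathcal S$ we thus have $\|r\|^2\le(2a-1-\delta/2)\nu\|\zeta\|^2$, and also $\|r\|\le\sqrt E+\sqrt\Psi$. Using $2a-c\le a^2/c$ for $c>0$, we obtain
\begin{equation}\label{eq:r}
a\ge\frac12,\qquad \|r\|^2\le\frac{a^2\nu\|\zeta\|^2}{1+\delta/2},\qquad \|r\|^2\le5E\le13An\beta^2 .
\end{equation}
If $m\to\infty$, Proposition~\ref{prop:RV} also gives
\begin{equation}\label{eq:rho}
\rho^2=O(\ell n/m^2).
\end{equation}

\begin{lemma}[Large coefficients]\label{lem:large}
The following hold on $\mathcal S$.
\begin{enumerate}
\item[(a)] For fixed $h\ge3$, all but a fraction $e^{3-h}+o(1)$ of the indices $j\in J$ satisfy $\vartheta_j\ge(a\lambda-h(1+\rho))\rms(\zeta)$.
\item[(b)] If $\rho>\lambda/40$, then at least $d/10$ indices $j$ satisfy $\vartheta_j\ge\beta/50$.
\end{enumerate}
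\end{lemma}
\begin{proof}
(a) We move from $\zeta$ slightly away from $\vartheta$. Let $t:=1/(\lambda(1+\rho))$ and $v:=\zeta-tu$. Then $\|tu\|\le\|\zeta\|/\lambda$ and $\|tu\|_H^2=O(E)$, so $v$ is $o(1)$-regular. Expanding $\|v\|^2$ shows that
\[
\rms(v)\le\varpi\rms(\zeta),\qquad \varpi:=1-t(a-1)+1/(2\lambda^2)=1+o(1).
\]
If $j\in J$ violates the claim, then by \eqref{eq:J},
\[
\frac{v_j}{\rms(\zeta)}=\frac{(1+t)\zeta_j-t\vartheta_j}{\rms(\zeta)}\ge(1+t)\Big(\lambda-\frac1\lambda\Big)-ta\lambda+\frac h\lambda\ge\lambda\varpi+\frac{h-5/2}\lambda .
\]
Hence $v_j>(\lambda+(h-3)/\lambda)\rms(v)$. By regularity, at most $(e^{3-h}+o(1))K$ indices do this.

(b) Let $t:=\min\{1,\lambda^2/\rho\}$ and $v:=\zeta+tu$. Then $\|tu\|_H^2=O(E\ell^2)$ and $\rms(v)\ge(t\rho-1)\rms(\zeta)\ge\beta/50$. So $v$ is $o(1)$-regular. As $\bar\Phi(1)>1/10$, at least $d/10$ indices have $v_j>\rms(v)$. If $t=1$, then $v=\vartheta$ and we are done. If $t<1$, these indices have $v_j>(\lambda^2-1)\rms(\zeta)>\|\zeta\|_\infty$. Then $u_j>0$, and so $\vartheta_j\ge v_j$.
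\end{proof}

Now draw a row $i$ uniformly at random. Draw a column $j$ uniformly, using one of two rules fixed in advance: from $J$, or from $\{1,\dots,d\}$. Put
\[
T:=X_{ij},\qquad \Xi:=(i,j,X^{-(i,j)},y),\qquad G:=\vartheta_j-Q_{ii}\zeta_j .
\]
Thus $\Xi$ is the adversary's side information, and $G$ will be the gain of the channel. We write $o_P$ and $O_P$ for bounds in probability.

\begin{lemma}[Attack]\label{lem:attack}
Under either rule the following hold.
\begin{enumerate}
\item[(a)] The law of $(T,\Xi)$ is within $o(1)$ in total variation of the law under which $\Xi$ is unchanged and $T$ is independent and uniform.
\item[(b)] There is a function $V$ of $(\Xi,\hat\theta)$ such that, for each fixed $c>0$, we have $V=T-r_i/G+o_P(1)$ on $\mathcal S\cap\{G\ge c\beta\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X^t$ be $X$ with entry $(i,j)$ set to $t$, and let $\xi^t:=y-X^t\phi=\xi+(T-t)\phi_je_i$. A superscript $t$ marks quantities computed from $(X^t,\xi^t)$. These are functions of $\Xi$. Since $i$ is uniform, $\xi_i$ and $w_i$ are $O_P(1)$. Lemma~\ref{lem:stab}, without a constraint, gives
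\begin{equation}\label{eq:move}
\sup_{|t|\le1}\|\zeta^t-\zeta\|_\infty=O_P(\beta/\sqrt q)=o_P(\tau/\lambda).
\end{equation}

(a) Under the first rule, the conditional density of $T$ given $\Xi$ is proportional to $\mathbf 1\{j\in J^t\}\exp(-(\xi_i^t)^2/2)$. Under the second rule the indicator is absent. The exponential is constant in $t$ up to a factor $1+o_P(1)$, because $\phi_j=o(1)$.

For the indicator, fix $x>0$. By \eqref{eq:J}, with probability $e^{-x}-o(1)$, the entry $\zeta_j$ exceeds $(\lambda+x/\lambda)\rms(\zeta)$ while fewer than $K$ entries exceed $(\lambda+x/(2\lambda))\rms(\zeta)$. By \eqref{eq:move}, with probability at least $e^{-x}-o(1)$ we have $j\in J^t$ for all $t$. Let $x\downarrow0$.

(b) We have $\xi^0=X^0\zeta+w+T(\zeta_j+\phi_j)e_i$ and $(X^0)^Tw=\nu\zeta-Tw_ie_j$. Apply $Q^0$ to the first identity, and use the second together with $Q^0X^0=\nu X^0(H^0)^{-1}$. This gives
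\[
w^0=w+Tw_iX^0(H^0)^{-1}e_j+T(\zeta_j+\phi_j)Q^0e_i .
\]
The middle term has norm at most $|w_i|/F(X^0)=o_P(\beta)$. Since $r_i=(X^0\hat\theta-y)_i+T\hat\theta_j+w_i$, it follows from \eqref{eq:move} that
\[
r_i=(X^0\hat\theta-y)_i+w^0_i+TG^0+o_P(\beta),\qquad G^0:=\hat\theta_j-Q^0_{ii}\zeta^0_j .
\]
Next, $Q_{ii}=\min_v\|Xv-e_i\|^2+\nu\|v\|^2$, and the minimizer $v=H^{-1}x_i$ has $|v_j|\le1/F(X)$. The same holds for $X^0$. So $|\sqrt{Q^0_{ii}}-\sqrt{Q_{ii}}|=o_P(1)$, and hence $G^0=G+o_P(\beta)$. Finally, $r_i=O_P(\beta)$ on $\mathcal S$ by \eqref{eq:r}. The claim holds for
\[
V:=\big((y-X^0\hat\theta)_i-w_i^0\big)/G^0,
\]
with $V:=0$ when $G^0=0$.
\end{proof}

Define a channel $t\mapsto\tilde V$ as follows: draw $\Xi$ independently of $t$, run the mechanism on $(X^t,y)$, and compute $V$. For every input law, MI-DP gives $I(T;\tilde V)\le I(T;\hat\theta\mid\Xi)\le\epsilon$. By Lemma~\ref{lem:attack}(a), for a uniform input the law of $(T,\tilde V)$ is within $o(1)$ of that of $(T,V)$.

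\begin{proof}[Proof of Theorem \ref{thm:conv}(a)]
Take $\delta=1/2$, $\alpha=1/10$, and a small $A\le D(\epsilon)$. Suppose that $\Pr(\mathcal S)\ge p$ along a subsequence. We may assume that $m/d$ converges. We claim that, for one of the two rules and along a further subsequence,
\begin{equation}\label{eq:gain}
\Pr(\mathcal S,\ G\ge c\beta)\ge cp,
\end{equation}
where $c>0$ depends only on $C_0$.

Suppose first that $m/d\to0$. Then $G=\vartheta_j+o(\beta)$ by Lemma~\ref{lem:rmt}. One of the events $\mathcal S\cap\{\rho\le\lambda/40\}$ and $\mathcal S\cap\{\rho>\lambda/40\}$ has probability at least $p/2$ infinitely often. On the first, Lemma~\ref{lem:large}(a) with $h=5$ gives $\vartheta_j\ge\beta/4$ on three quarters of $J$. On the second, use Lemma~\ref{lem:large}(b) and the second rule.

Suppose next that $m/d$ has a positive limit. By \eqref{eq:rho}, $\rho\to0$ and $a\to1$. By Lemma~\ref{lem:large}(a) and \eqref{eq:J}, all but $o(K)$ indices in $J$ have $\vartheta_j\ge(1-o(1))\beta$ and $\zeta_j\sim\beta$. For these, $G\ge(1-Q_{ii}-o(1))\beta$. The numbers $1-Q_{ii}$ lie in $[0,1]$ and have average at least $1/(1+C_0)-o(1)$. This proves \eqref{eq:gain}.

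By \eqref{eq:r} and Markov's inequality, $\Pr(\mathcal S,\,|r_i|>A^{1/4}\beta)\le13\sqrt A$. Put $x:=2A^{1/4}/c$. For small $A$ and large $d$, Lemma~\ref{lem:attack} gives $\Pr(|\tilde V-T|\le x)\ge cp/2$. This probability would be at most $x$ if $T$ and $\tilde V$ were independent. Data processing for divergence yields
\[
\epsilon\ge I(T;\tilde V)\ge(cp/2)\log_2(1/x)-1 .
\]
This is false once $A=A(p,\epsilon,C_0)$ is small enough. Hence $\limsup\Pr(\Ex(\hat\theta)\le E/2)\le p$. Since $E$ is concave in $A$ and vanishes at $A=0$, we have $E\ge AE_\epsilon/D(\epsilon)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}(b)]
Take $A=D(\epsilon)$ and $\alpha=\delta/10$, and draw $j$ from $J$. Suppose that $\Pr(\mathcal S)\to1$ along a subsequence. We will extract a noise that contradicts the definition of $D(\epsilon)$.

By \eqref{eq:rho}, $\rho=o(\lambda)$. Apply Lemma~\ref{lem:large}(a) with $h\to\infty$ slowly. On $\mathcal S$ it gives a set $\hat J\subseteq J$ of size $(1-o(1))K$ on which $\vartheta_j\ge(1-o(1))a\beta$. Let $N:=-r_i/\vartheta_j$ if $\mathcal S$ holds and $j\in\hat J$, and let $N:=0$ otherwise. Since $G=\vartheta_j+o(\beta)$, Lemma~\ref{lem:attack}(b) gives $V=T+N+o_P(1)$. By \eqref{eq:r},
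\begin{equation}\label{eq:N}
\limsup\E N^2\le\limsup\frac{\nu d\tau^2}{(1+\delta/2)n\beta^2}\le\frac{D(\epsilon)}{(1+\delta/2)(1-\delta/5)}<D(\epsilon).
\end{equation}

We next show that $N$ is asymptotically independent of $T$. Let $\Sigma$ record $J$ and whether $\mathcal S$ holds. On $\mathcal S$, let it also record $\hat J$, all the numbers $r_{i'}/\beta$, and the numbers $\beta/\vartheta_{j'}$ for $j'\in\hat J$, rounded to multiples of $1/n$. These numbers are $O(\sqrt n)$ and $O(1)$ respectively. Thus $\Ent(\Sigma)=O(n\ln n)$, and $(\Sigma,i,j)$ determines $N$ up to $o(1)$. Given $\Sigma$, the pair $(i,j)$ is uniform over $nK$ positions and independent of $X$. Since the entries of $X$ are independent and uniform,
\[
\E\,\mathrm{KL}\big(P_{T\mid\Sigma,i,j}\,\|\,\mathrm{Unif}[-1,1]\big)\le\frac1{nK}\sum_{i',j'}I(X_{i'j'};\Sigma)\le\frac{\Ent(\Sigma)}{nK}\to0 .
\]

By tightness, along a further subsequence $(T,\tilde V)$ converges in law to $(T,T+W)$, where $W$ is independent of the uniform variable $T$. By \eqref{eq:N}, $\E W^2<D(\epsilon)$. This convergence is preserved if we reweight by a continuous density of $T$ on $[-1,1]$. Mutual information is lower semicontinuous under weak convergence, so $I(T;T+W)\le\epsilon$ for every such input. These inputs are weakly dense among all laws on $[-1,1]$. A second use of lower semicontinuity gives $\mathsf C(W)\le\epsilon$, a contradiction.
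\end{proof}

\appendices
\section{The Scalar Channel}

We prove Lemma~\ref{lem:D}. Gaussian noise of variance $\sigma_{AN}^2$ gives the upper bound. For the lower bound, let $\mathsf C(W)\le\epsilon$. After adding an arbitrarily small independent Gaussian, we may assume that $W$ has finite differential entropy. For uniform $T$, the entropy power inequality gives
\[
\epsilon\ge I(T;T+W)\ge\tfrac12\log_2\Big(1+\frac{4}{2\pi e\,\E W^2}\Big).
\]

For the last claim, start from a nearly optimal noise. With a small probability, replace it by a Gaussian of capacity at most $\epsilon/2$. By convexity the result $W'$ has $\mathsf C(W')<\epsilon$, and it is still nearly optimal. Let $\chi:=\mathbf 1\{|W'|>B\}$, let $U$ be independent and uniform on $[-1,1]$, and put $W:=(1-\chi)W'+xU$. Conditioning on $\chi$ gives
\[
I(T;T+W)\le I(T;T+W'\mid\chi)+\E\chi\cdot\log_2(1+1/x)\le\mathsf C(W')+h_2(\E\chi)+\E\chi\cdot\log_2(1+1/x).
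\]
Take $x$ small, then $B$ large, and subtract the mean. \hfill$\square$

\section{Ridge Regression on a Random Design}

We prove Lemma~\ref{lem:rmt} by the usual leave-one-out derivation of the Marchenko--Pastur equation.

(a) Let $\hat q:=\tr Q=m+\nu\tr H^{-1}$. By the Schur complement formula, the inverse of $(H^{-1})_{SS}$ is $\nu I+X_S^TQ_SX_S$. The matrix $Q_S-Q$ lies between $0$ and $I$ and has rank at most $k$, so $|\tr Q_S-\hat q|\le k$.

For a unit vector $v\in\R^S$, the vector $X_Sv$ is independent of $Q_S$. It has independent sub-Gaussian coordinates of variance $1/3$. Apply Proposition~\ref{prop:HW} with $x=3k\ln d=o(q)$. Take a union bound over $S$ and over a $1/4$-net of at most $9^k$ unit vectors. W.h.p., all eigenvalues of all the matrices $\nu I+X_S^TQ_SX_S$ equal $\hat q/3+o(\hat q+q)$.

The case $|S|=1$ gives
\[
\hat q-m=\sum_{j=1}^d\frac{3\nu}{\hat q+o(\hat q+q)},
\]
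with positive denominators. Compare this with $q-m=3d\nu/q$, and fix $c>0$. If $\hat q\ge(1+c)q$, the right side is at most $q-m$. If $\hat q\le(1-c)q$, it is at least $q-m$. Both are contradictions, so $\hat q\sim q$, and (a) follows.

(b) We have $\Psi=\xi^T(Q-I+P)\xi$. The matrix here lies between $0$ and $I$ and has trace $\nu\tr H^{-1}\sim E\to\infty$. So $\Psi\sim E$ by Proposition~\ref{prop:HW}.

As a function of $\nu$, the quantity $\Psi=\min_v\{\|Xv-\xi\|^2+\nu\|v\|^2\}-g(\theta^\star)$ is concave, with derivative $\|\zeta\|^2$. The relation $\Psi\sim E$ also holds at $(1\pm c)\nu$ for each fixed small $c$. The derivative $\partial E/\partial\nu=d\tau^2$ is at least $E/(2\nu)$, and it changes by a factor $1+O(c)$ on this interval. Bounding $\|\zeta\|^2$ between the two difference quotients and letting $c\downarrow0$ gives $\|\zeta\|^2\sim d\tau^2$.

Similarly $\|w\|^2+\nu\|\zeta\|^2=\xi^TQ\xi\sim q$. Since $q-\nu d\tau^2=q^2\tau^2/3\ge q/2$, the estimate for $\|w\|^2$ follows. Given $X$, each $\zeta_j$ is a centered Gaussian of variance at most $(H^{-1})_{jj}$, which bounds $\|\zeta\|_\infty$.

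(c) We have $1/Q_{ii}=1+x_i^TU_ix_i$, where $U_i:=(H-x_ix_i^T)^{-1}$. This matrix is independent of $x_i$, and $H^{-1}\preceq U_i\preceq I/\nu$. Proposition~\ref{prop:HW} gives, for all $i$,
\[
x_i^TU_ix_i\ge\tr U_i/6-O(\ell/\nu)\ge d/(3q)-O(1).
\]
As also $Q_{ii}\le1$, we obtain $Q_{ii}=O(q/n)$.

Since $X_j$ is independent of $Q_j$, w.h.p.\ $(Q_jX_j)_i^2\le C\ell\,(Q_j)_{ii}$ for all $i,j$. The identity $(Q_j)_{ii}=Q_{ii}+(H^{-1})_{jj}(Q_jX_j)_i^2$ and $\ell=o(q)$ then give $(Q_j)_{ii}\le2Q_{ii}$. The last claim follows from $(XH^{-1})_{ij}=(H^{-1})_{jj}(Q_jX_j)_i$. \hfill$\square$

\section{Near-Solutions Have Gaussian Tails}

We prove Lemma~\ref{lem:reg}. It suffices to prove $2\kappa$-regularity for each fixed $\kappa\in(0,1)$.

For $|x|\le2\sqrt{\ln d}$, a shift of $x$ by $o(\ell^{-1/2})$ changes $\bar\Phi(x)$ by a factor $1+o(1)$. Outside this range, the counts in the definition of regularity are controlled by monotonicity. Consequently, for large $d$,
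\begin{equation}\label{eq:robust}
v'\text{ is $\kappa$-regular and }\|v-v'\|_\infty=o(\rms(v)/\ell)\quad\Longrightarrow\quad v\text{ is $2\kappa$-regular}.
\end{equation}

\emph{Step 1: a uniform direction is regular.} Take a standard Gaussian vector. Consider the $d-1$ levels $x$ at which $d\,\bar\Phi(x)$ is an integer. By Chernoff's bound, the number of coordinates above such a level is within $(\kappa/3)\max\{K,d\,\bar\Phi(x)\}$ of its mean, except with probability $2e^{-cK}$. Monotonicity handles the other levels. The $\rms$ of the vector is within $\ell^{-2}$ of one, except with probability $2e^{-cd/\ell^4}$. Hence a uniform direction fails to be $\kappa$-regular with probability at most $e^{-c_1K}$, for some $c_1>0$.

\emph{Step 2: a sample from $\mu:=\mathcal N(0,H^{-1})$ is rarely irregular and spread out.} Let $\mathcal B$ be the deterministic set of vectors that are not $\kappa$-regular and satisfy $n^{1/3}\|v\|_\infty^2\le\|v\|^2\le n$. Then
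\[
\mu(\mathcal B)=(\det H)^{1/2}\,\mathcal I,\qquad \mathcal I:=(2\pi)^{-d/2}\int_{\mathcal B}e^{-v^THv/2}\,dv .
\]
We bound the expectations of $\mathcal I$ and $\det H$. Let $\gamma_0$ be standard normal, and use $|\sin t/t|\le\exp(-\min\{t^2,4\}/6)$. Splitting according to whether $|\gamma_0|\le2/\|v\|_\infty$, we get for $v\in\mathcal B$
\[
\E e^{-\langle x_1,v\rangle^2/2}=\E\prod_j\frac{\sin(\gamma_0v_j)}{\gamma_0v_j}\le(1+\|v\|^2/3)^{-1/2}+e^{-2n^{1/3}/3}.
\]
Since $\|v\|^2\le n$, the $n$-th power of the right side is at most $2(1+\|v\|^2/3)^{-n/2}$. This bound is radial, and regularity is invariant under positive scaling. So Step 1 gives
\[
\E\mathcal I\le2e^{-c_1K}(2\pi)^{-d/2}\int_{\R^d}(1+\|v\|^2/3)^{-n/2}dv=2e^{-c_1K}\Big(\frac32\Big)^{d/2}\frac{\Gamma(m/2)}{\Gamma(n/2)}.
\]
Next expand $\det H$ in principal minors of $X^TX$, and apply the Cauchy--Binet formula. With $\binom dl\le d^l/l!$ and $1/(m+l)!\le e^qq^{-m-l}$, this gives
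\[
\E\det H=\sum_{l=0}^d\binom dl\nu^l\,3^{l-d}\frac{n!}{(m+l)!}\le3^{-d}\,n!\,q^{-m}e^{q+E}.
\]
By Stirling's formula and $q\ge m$,
\[
\E\det H\cdot(\E\mathcal I)^2\le n^{O(1)}\,m!\,q^{-m}e^{q+E-2c_1K}\le n^{O(1)}e^{2E-2c_1K}.
\]
By \eqref{eq:sizes}, $E\ell^7=o(K)$. Markov's inequality, applied to each factor, shows that $\mu(\mathcal B)\le e^{-c_1K/2}$ w.h.p.

\emph{Step 3: from one vector to a whole ellipsoid.} We use the Gaussian shift argument from the proof of the dual Sudakov inequality \cite{LT}. Fix an $X$ for which Step 2 and Lemma~\ref{lem:rmt}(a) hold. Call $\gamma\in\R^d$ \emph{bad} if some $v$ that is not $2\kappa$-regular satisfies
\begin{equation}\label{eq:bad}
\|v-\gamma\|_H^2\le4E\ell^3,\qquad d\tau^2/5\le\|v\|^2\le n/2,\qquad \|v\|^2\ge2n^{1/3}\|v\|_\infty^2 .
\end{equation}
The cube $\mathcal C:=\{v:\|v\|_\infty\le C\tau\sqrt\ell\}$ has $\mu(\mathcal C)\ge1/2$ for a suitable $C$. By symmetry and Jensen's inequality, $\mu(v_0+\mathcal C)\ge\frac12e^{-\|v_0\|_H^2/2}$ for every $v_0$.

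Let $\gamma,\gamma'$ be independent samples from $\mu$, and put $t:=\ell^{-2}$. Given a bad $\gamma$ with witness $v$, we have $\gamma+t\gamma'\in v+t\mathcal C$ with probability at least $\frac12e^{-2E\ell^7}$. In that case \eqref{eq:robust} and \eqref{eq:bad} show that $(\gamma+t\gamma')/\sqrt{1+t^2}$ lies in $\mathcal B$. This vector has law $\mu$. Therefore
\[
\mu(\text{bad})\le2e^{2E\ell^7}\mu(\mathcal B)=o(1).
\]

Given $X$, the vector $\zeta$ is a centered Gaussian with covariance $H^{-1}-\nu H^{-2}$. Add an independent $\zeta'\sim\mathcal N(0,\nu H^{-2})$. Then $\gamma:=\zeta+\zeta'$ has law $\mu$, so w.h.p.\ it is not bad. Also $\E\|\zeta'\|_H^2=\nu\tr H^{-1}\sim E$, so w.h.p.\ $\|\zeta'\|_H^2\le E\ell^3$.

Let $v$ be as in the lemma. Then $\|v-\gamma\|_H^2\le4E\ell^3$. By Lemma~\ref{lem:rmt} and \eqref{eq:sizes},
\[
d\tau^2/5\le\|v\|^2\le2\|\zeta\|^2+2E\ell^3/\nu\le d^{1/2+o(1)},\qquad \|v\|_\infty^2=O(\tau^2E\ell^3)\le\tau^2d^{1/2+o(1)} .
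\]
So $v$ satisfies \eqref{eq:bad}. Since $\gamma$ is not bad, $v$ is $2\kappa$-regular. \hfill$\square$

\section{Additive Noise and Random Projections}

We prove Proposition~\ref{prop:old}.

\emph{Random projections.} As observed in \cite{SKD}, this scheme is a Gaussian sketch of ridge regression with penalty $\sigma^2$. Let $\theta_\sigma$ be the ridge solution, let $g_\sigma\ge g(\theta^\star)$ be the optimal ridge objective, and let $H_\sigma:=X^TX+\sigma^2I$. The sketch of the augmented residual is independent of the sketch of the augmented design. So the output is $\theta_\sigma+v$, where $H_\sigma^{1/2}v$ is rotation invariant. Its squared norm is distributed as $g_\sigma\chi^2_d/\chi^2_{n'-d+1}$, with independent numerator and denominator.

Given the pair $\{v,-v\}$, with probability at least $1/2$ the excess is at least $\Ex(\theta_\sigma)+\|Xv\|^2$. If $\sigma^2>n$, then w.h.p.
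\[
\Ex(\theta_\sigma)\ge\Big(\frac n{n+\|X\|^2}\Big)^2\|Py\|^2=\Omega(d).
\]
If $\sigma^2\le n$, then w.h.p.\ $\tr(X^TXH_\sigma^{-1})\ge\|X\|_F^2/(\|X\|^2+n)=\Omega(d)$, and so $\|Xv\|^2=\Omega(\|v\|^2_{H_\sigma})$. Since $n'-d+1\le m$ and $g(\theta^\star)$ has the $\chi^2_m$ law, this is $\Omega(d)$ with probability as close to one as we wish.

\emph{Additive noise.} Condition on the released data, which determine $\hat\theta$. The entries of $X$ are then independent truncated Gaussians with variances at most one. By Hoeffding's inequality, w.h.p.\ these variances sum to $\Omega(n)$ in every column. So the $n$ residuals are independent and log-concave, and a constant fraction of them have variance $\Omega(\|\hat\theta\|^2)$. A log-concave density on $\R$ is bounded by the reciprocal of its standard deviation. Hence $g(\hat\theta)=\Omega(n\|\hat\theta\|^2)$ w.h.p.

If $\|\hat\theta\|$ is below a small constant, then $g(\hat\theta)\ge(\|y\|-\|X\|\|\hat\theta\|)^2=\Omega(n)$ instead. In both cases $g(\hat\theta)=\Omega(n)$, while $g(\theta^\star)=o(n)$. \hfill$\square$

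\end{document}
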